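\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{maincorollary}{Corollary}
\renewcommand{\themaincorollary}{\Alph{maincorollary}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{question}{Open Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Priv}{Priv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newcommand{\inbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\textwidth}#1\end{minipage}}\end{center}}

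\title{Private Margin Learnability vs.\ Margin Learnability\\ in Unconditional Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of differential privacy (DP) for learning halfspaces with a margin, when the margin is measured in a non-Euclidean norm. In Euclidean space, random projections give private learners whose sample size is independent of the dimension. Already for $\ell_3$, the available private bounds grow with the dimension, although the non-private ones do not. We remove this dependence for every \emph{unconditional} norm, that is, every norm that ignores the signs of the coordinates. If halfspaces with margin $c\gamma$ have VC dimension $d$, where $c$ is a universal constant, then $O(d^2+d\log(1/\gamma))$ examples suffice to learn at margin $\gamma$ under pure DP. The quadratic term is optimal: we construct unconditional norms that require $\Omega(d^2)$ examples.

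It follows that PAC, online and private margin learnability coincide for unconditional norms. For $\ell_p$ with $1<p<\infty$, the private and non-private sample complexities agree up to a factor of $\log(1/\gamma)$. Our pure DP learner outputs a nonlinear predictor, and we show that this is unavoidable when $p>2$. Under approximate DP, a sparse halfspace can be output in every unconditional norm, again with no dependence on the ambient dimension.
\end{abstract}

\section{Introduction}

A classifier trained on personal records may reveal those records to anyone who inspects it. Differential privacy (DP) \cite{DMNS06} prevents this by requiring that no single record has much influence on the distribution of the output. A basic goal of the theory is to find out when this requirement is cheap, meaning that a private learner needs not many more examples than an unrestricted one. Section~\ref{sec:related} surveys the relevant literature.

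\paragraph{Private learning and VC dimension.}
In general, privacy is not cheap. Thresholds have VC dimension one and cannot be learned privately \cite{ALMM19}. For total binary classes, private learnability is equivalent to the stronger property of online learnability \cite{ALMM19,BLM20}. For partial classes \cite{AHHM21}, which model assumptions on the data, even online learnability is insufficient \cite{MSY26}. The best known partial class is a welcome exception. Halfspaces with Euclidean margin $\gamma$ have VC dimension about $1/\gamma^2$, and roughly this many examples suffice to learn them privately in any dimension \cite{NUZ20,BMS22}.

\paragraph{Margins in other norms.}
The norm in which a margin is measured expresses prior knowledge about the target, for example that it is nearly sparse or concentrated on a few groups of features. The instances lie in the unit ball of the norm, and the weight vector lies in the dual unit ball. The usual choices for vector data are \emph{unconditional}: the norm of a vector depends only on the absolute values of its coordinates. Examples are $\ell_p$ norms, weighted and group norms, top-$k$ norms, and Orlicz and Lorentz norms. Without privacy, many of them admit dimension-free guarantees \cite{GLS01,Gen03,MS04,ALMW26}. This leads to the following question.

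\inbox{\centering\emph{If large-margin halfspaces in an unconditional norm can be learned from a number of examples independent of the dimension, is the same true under differential privacy?}}

\begin{remark}
The private Euclidean learners apply a random linear projection to the data. For $\ell_p$ with $p<2$, stable projections \cite{Ind06} are a natural substitute. For $p>2$, linear sketches that preserve the norm need polynomially many coordinates \cite{ANPW13}. To the best of our knowledge, the question was unresolved for every fixed $2<p<\infty$.
\end{remark}

\paragraph{Our contribution.}
We answer the question positively, and we determine the worst-case cost of pure privacy.
\begin{itemize}
\item[I.] \emph{Learnable $\Longrightarrow$ privately learnable.} In every unconditional norm, the pure DP sample complexity is at most quadratic in the VC dimension at a comparable margin, apart from a term logarithmic in $1/\gamma$. For $\ell_p$ the overhead is only logarithmic.
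\item[II.] \emph{The quadratic cost is necessary.} There are unconditional norms whose VC dimension is $O(k)$ at every constant margin, and which require $\Omega(k^2)$ examples under pure DP.
\item[III.] \emph{Linear predictors separate pure from approximate privacy.} Under approximate DP the learner can output a sparse halfspace. Under pure DP, outputting any halfspace forces a dependence on the dimension, already in $\ell_p$ with $p>2$.
\end{itemize}
The upper bounds rest on a sketching theorem. Using shared randomness, a weight vector can be summarized by a short message from which its inner product with any given instance can be estimated. The length of the message is bounded in terms of the VC dimension and the accuracy alone.

\paragraph{Organization.}
The rest of this section states the results and reviews related work. Section~\ref{sec:highlights} explains the ideas of the proofs, and Section~\ref{sec:prelim} collects definitions and known tools. Sections~\ref{sec:gap}, \ref{sec:upper} and~\ref{sec:half} contain the proofs of Items II, I and III, respectively. Three short arguments are placed in Appendix~\ref{sec:add}.

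\subsection{Main Results}

Fix a norm $\norm{\cdot}$ on $\R^N$. Let $X$ be its unit ball and $W$ the unit ball of the dual norm. A distribution $\cD$ on $X\times\{\pm1\}$ is \emph{$\gamma$-separable} if some $w\in W$ satisfies $y\ip{w}{x}\ge\gamma$ almost surely. A learner is \emph{$(\alpha,\beta)$-accurate at margin $\gamma$} if, for every $\gamma$-separable $\cD$, its output has classification error at most $\alpha$ with probability at least $1-\beta$. Throughout, $\gamma,\epsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$.

\begin{definition}[Margin Dimension]
The \emph{margin dimension} $d(\gamma)$ is the largest $t$ for which there are $x^1,\dots,x^t\in X$ with the following property: for every $y\in\{\pm1\}^t$, some $w\in W$ satisfies $y_j\ip{w}{x^j}\ge\gamma$ for all $j$.
\end{definition}

This is the VC dimension of the partial class of halfspaces with margin $\gamma$. At constant accuracy, the non-private sample complexity is $\Theta(d(\gamma))$ \cite{AHHM21}. We write $\Priv(\gamma)$ for the least sample size of a $1$-DP learner that is $(\frac1{20},\frac1{20})$-accurate at margin $\gamma$. Thus $\Priv(\gamma)=\Omega(d(\gamma))$. Our main theorem gives a bound in the other direction.

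\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ such that the following holds. Let $\norm{\cdot}$ be an unconditional norm on $\R^N$, and let $d=d(c\gamma)$. Then there is an $\epsilon$-DP learner that is $(\alpha,\beta)$-accurate at margin $\gamma$ and uses
\[
n=O\left(\frac{d^2+d\log(1/\gamma)}{\alpha\epsilon}\cdot\log\frac1{\alpha\beta}\right)
\]
examples. The implied constant is universal.
\end{theorem}

The proof is outlined in Section~\ref{sec:hl-upper} and given in Section~\ref{sec:upper}. The next theorem, proved in Section~\ref{sec:gap}, shows that the exponent $2$ cannot be lowered, whatever the value of $c$.

\begin{theorem}\label{thm:gap}
For every even $k\ge4$ there is an unconditional norm such that
\begin{itemize}
\item[(i)] $d(\gamma)=O\big((k+\log(1/\gamma))/\gamma^2\big)$ for every $\gamma$, and
\item[(ii)] every $\epsilon$-DP learner that is $(\frac1{20},\frac1{20})$-accurate at margin $1$ uses $\Omega(k^2/\epsilon)$ examples.
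\end{itemize}
\end{theorem}

\inbox{\begin{maincorollary}[The Cost of Pure Privacy is Quadratic]
Fix $\gamma$. Among unconditional norms with $d(c\gamma)\le d$, in all dimensions, the largest value of $\Priv(\gamma)$ is $\Theta(d^2)$ as $d\to\infty$.
\end{maincorollary}}

For $\ell_p$ norms the same learner is nearly optimal, even in comparison with non-private learners.

\begin{theorem}\label{thm:lp}
Let $\norm{\cdot}=\norm{\cdot}_p$, where $1<p<\infty$ and $1/p+1/q=1$. For every $N$,
\[
\Priv(\gamma)=O_p\big(\gamma^{-\max\{2,q\}}\log(2/\gamma)\big),
\]
and for $p\ge2$ the implied constant is $O(p)$. If $N\ge\gamma^{-\max\{2,q\}}$, then $\Omega(\gamma^{-\max\{2,q\}})$ examples are necessary even without privacy.
\end{theorem}

The learner in Theorems~\ref{thm:main} and~\ref{thm:lp} is improper. We next ask whether it could output a \emph{halfspace}, by which we mean any predictor $x\mapsto\sign(\ip{u}{x}+b)$, with no bound on $u$ or $b$.

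\begin{theorem}\label{thm:half}
\leavevmode
\begin{itemize}
\item[(i)] Let $\norm{\cdot}$ be an unconditional norm on $\R^N$, and let $d=d(c'\alpha\beta\gamma)$, where $c'>0$ is a universal constant. There is an $(\epsilon,\delta)$-DP learner that is $(\alpha,\beta)$-accurate at margin $\gamma$ and outputs a halfspace with $O(d/\beta)$ nonzero weights. Its sample size is polynomial in $d$, $1/(\alpha\beta\epsilon)$ and $\log(1/(\gamma\delta))$.
\item[(ii)] Let $\norm{\cdot}=\norm{\cdot}_p$ with $2<p<\infty$, and let $N\ge2^p$. Every $\epsilon$-DP learner that outputs halfspaces and is $(\frac1{20},\frac1{20})$-accurate at margin $1/4$ uses at least $\big((1-\frac2p)\ln N-\ln32\big)/\epsilon$ examples.
\end{itemize}
\end{theorem}

The proof appears in Section~\ref{sec:half}. The qualitative picture is as follows. Say that a family of norms is \emph{margin learnable} in a given model if, for every $\gamma$, the sample complexity (or mistake bound) at margin $\gamma$ is bounded uniformly over the family.

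\inbox{\begin{maincorollary}[PAC $\Leftrightarrow$ Online $\Leftrightarrow$ Private]\label{cor:equiv}
For a family of unconditional norms, margin learnability in any one of the following models implies it in all of them:
(i) PAC learning; (ii) online learning; (iii) pure DP learning; (iv) approximate DP learning; (v) approximate DP learning by halfspaces.
\end{maincorollary}}

Some assumption on the norm is needed here. James \cite{Jam78} constructed a non-reflexive Banach space of type $2$. Its finite-dimensional subspaces have $d(\gamma)=O(1/\gamma^2)$. By non-reflexivity, they contain arbitrarily many thresholds at a fixed margin \cite{Jam64}, so their private sample complexity is unbounded \cite{ALMM19}.

Our results concern sample complexity, and we make no claim of computational efficiency. The lower bound of Theorem~\ref{thm:gap} is specific to pure privacy, which leaves the following question.

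\inbox{\begin{question}
Under approximate DP, do $\widetilde O(d(c\gamma))$ examples suffice to learn at margin $\gamma$ in every unconditional norm?
\end{question}}

\subsection{Related Work}\label{sec:related}

\paragraph{Private learning.}
Kasiviswanathan et al.\ \cite{KLN11} showed that a finite class $\cH$ is privately learnable from $O(\log|\cH|)$ examples. Beimel, Nissim and Stemmer \cite{BNS13} characterized pure DP learning through random finite hypothesis classes. Feldman and Xiao \cite{FX15} identified the resulting parameter with public-coin one-way communication complexity. Our pure DP learner uses their passage from protocols to learners. Under approximate DP, total classes are learnable from a number of examples nearly linear in the Littlestone dimension \cite{MY26}, and this is tight even at VC dimension two \cite{ST26}. Margin classes are partial. For partial classes, finite Littlestone dimension is necessary \cite{FHM24} and not sufficient \cite{MSY26}. Golowich \cite{Gol21} gave a private learner for real-valued classes whose sequential fat-shattering dimension is $o(1/\gamma)$ along a sequence of scales $\gamma\to0$. Linear classes in unbounded dimension, including the Euclidean one, violate this condition.

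\paragraph{Margins and geometry.}
Nguyen, Ullman and Zakynthinou \cite{NUZ20} and Bassily, Mohri and Suresh \cite{BMS22} gave dimension-free private learners for Euclidean margins. Private convex optimization in $\ell_p$ geometries is studied in \cite{AFKT21,BGN21}. It covers more general losses, and its rates depend on the dimension. Without privacy, the $p$-norm Perceptron makes $O(p/\gamma^2)$ mistakes for $p\ge2$ \cite{GLS01,Gen03}, and Theorem~\ref{thm:lp} matches this quantity up to the logarithm. Mendelson and Schechtman \cite{MS04} related the margin dimension of a normed space to its type. Ashlagi, Livni, Moran and Waknine \cite{ALMW26} studied non-private margin learning in general Banach and metric spaces.

\paragraph{Sketching inner products.}
The closest earlier work is by Andoni, B{\l}asiok and Filtser \cite{ABF23}, who studied the communication needed to estimate $\ip{w}{x}$ for symmetric norms. In our notation, their one-way protocol for $\ell_p$ uses $O(\gamma^{-\max\{2,q\}}\log(N/\gamma))$ bits. Through \cite{FX15}, it gives the best earlier private sample bound that we know of for $p>2$. For symmetric norms in which $\ell_\infty^k$ does not embed with small distortion on the sender's side, they use $k^{O(\log\log k)}\log^2N$ bits. Section~\ref{sec:compare} compares the two approaches. Our sketch also uses sparsification by sampling, as in Maurey's method \cite{Pis81}, and sampling coordinated by shared random numbers \cite{BEJ72}. The latter was applied to Euclidean inner products in \cite{DFM24}. Square functions and disjoint decompositions are classical tools for Banach lattices \cite{LT79}.

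\section{Technical Highlights}\label{sec:highlights}

\subsection{Bounded Margin Dimension Implies Private Learnability}\label{sec:hl-upper}

Suppose that Alice holds $w\in W$, Bob holds $x\in X$, and they share a random seed. If an $R$-bit message from Alice lets Bob estimate $\ip{w}{x}$, then each of the $2^R$ messages defines a predictor. One of these predictors is accurate, and it can be selected privately from $O(R)$ examples. So it suffices to design a short message. Let $\eta$ be a small multiple of $\gamma$.

\paragraph{Step 1: Sparsifying the weight vector.}
Alice keeps coordinate $i$ with probability $\pi_i$ and rescales it. The probabilities must give small variance against every $x$, after a small part of the inner product is discarded. We build them greedily. While some instance has too much variance, we raise the probabilities of the coordinates it uses, at a total cost of at most one expected coordinate per round. The main point is that this process stops after $O(d)$ rounds. To prove it, we randomize the signs of the coordinates of the offending instances, which unconditionality allows. We then show that a constant fraction of the resulting instances is shattered with margin $\Omega(\eta)$.

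\paragraph{Step 2: Listing the coordinates that matter to an instance.}
Naming even one coordinate costs $\log N$ bits. However, Bob can anticipate which of Alice's coordinates could matter to him. There is a vector $b$, depending only on $x$, that nearly dominates $(|w_ix_i|)_i$ for all $w$ at once, and $\norm{b}_1\le2^{O(d)}$. Using $b$ and the random numbers with which Alice sampled, Bob writes down $2^{O(d)}/\eta^2$ candidate pairs of a coordinate and a weight. The pairs of Alice that he misses contribute little. Alice therefore only needs to send a hash of each of her $O(d)$ pairs, at a cost of $O(d+\log(1/\eta))$ bits per pair.

\subsubsection{Comparison to \cite{ABF23}}\label{sec:compare}

The one-way protocols of \cite{ABF23} also sparsify Alice's vector, and then send the surviving coordinates explicitly. Our argument differs in both steps. Step 1 needs no symmetry under permutations, and its sparsity is linear in the margin dimension. Step 2 replaces the names of the coordinates by hashes whose length does not depend on $N$.

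\subsection{Margin Dimension versus Private Sample Complexity}

The two steps each contribute a factor of $d$, and Theorem~\ref{thm:gap} shows that both can be needed at once. The target is the indicator of an edge in a sparse random $k$-uniform hypergraph. An instance hides one vertex of this edge among about $2^k$ decoys. A good predictor must tell most vertices of the edge from random vertices, with a false positive rate of about $2^{-k}$. As with approximate membership testers \cite{CFG78}, this takes $\Omega(k^2)$ bits. Without privacy the problem is much easier, since any three vertices determine the edge.

\section{Preliminaries}\label{sec:prelim}

\subsection{Margin Learning}

A norm on $\R^N$ is \emph{unconditional} if changing the signs of coordinates does not change it. Its dual is then unconditional as well. By convexity, $X$ and $W$ are closed under multiplying coordinates by numbers in $[-1,1]$. In particular,
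\[
\sum_i|w_ix_i|\le\norm{x}\qquad\text{for all }w\in W,\ x\in\R^N.
\]
The error of $h:X\to\{\pm1\}$ is $\err_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. We use the following consequence of the entropy bound of Mendelson and Vershynin \cite{MV03}. It is derived in Appendix~\ref{sec:add-mv}.

\begin{lemma}\label{lem:mv}
There is a universal constant $c_0\in(0,1/2]$ with the following property. Suppose that $G\subseteq[-1,1]^k$ satisfies $\E_y\sup_{g\in G}\sum_jy_jg_j\ge k/100$, where $y\in\{\pm1\}^k$ is uniform. Then there are $J\subseteq[k]$ with $|J|\ge c_0k$, and elements $g^y\in G$ for $y\in\{\pm1\}^J$, such that $y_j(g^y_j-g^{-y}_j)\ge c_0$ for all $y$ and all $j\in J$.
\end{lemma}

\subsection{Differential Privacy}

A randomized algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for every event $O$ and all samples $S,S'$ that differ in one example. We write \emph{$\epsilon$-DP}, or pure DP, when $\delta=0$. We use two known selection procedures.

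\begin{lemma}[Generic Learner \cite{KLN11,BNS13}]\label{lem:generic}
For every finite class $\cH$ there is an $\epsilon$-DP algorithm using $O\big(\log(|\cH|/\beta)/(\alpha\epsilon)\big)$ examples with the following guarantee. If some $h\in\cH$ has $\err_\cD(h)\le\alpha/4$, then the output has error at most $\alpha$ with probability at least $1-\beta$.
\end{lemma}

\begin{lemma}[Sparse Selection {\cite[Lemma 36]{GKM20}}; see also \cite{Gol21}]\label{lem:sparse}
Suppose that each of $m$ users holds a subset of size at most $Q$ of a possibly infinite universe. There is an algorithm, $(\epsilon,\delta)$-DP with respect to changing one user's set, that outputs an element of the universe. With probability at least $1-\beta$, the number of sets containing this element is within $O\big(\frac1\epsilon\log\frac{mQ}{\epsilon\delta\beta}\big)$ of the maximum over all elements.
\end{lemma}

Both lower bounds use the standard packing argument \cite{HT10,BBKN14}, in the following form.

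\begin{lemma}[Packing]\label{lem:packing}
Let $\cD_1,\dots,\cD_M$ be distributions, and let $\mathcal A$ be an $\epsilon$-DP learner using $n$ examples. Suppose that on each $\cD_j$ it achieves error at most $1/20$ with probability at least $1/2$. If each possible output has error at most $1/20$ on at most $\rho M$ of the distributions, then $n\ge\frac1\epsilon\ln\frac1{2\rho}$.
\end{lemma}

\begin{proof}
Fix a sample $S_0$. Every sample differs from it in at most $n$ places. Hence $\mathcal A(S_0)$ has error at most $1/20$ on $\cD_j$ with probability at least $e^{-\epsilon n}/2$. Averaging over $j$ gives $e^{-\epsilon n}/2\le\rho$.
\end{proof}

\subsection{General Definitions and Notations}

For $I\subseteq[N]$, the vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. The standard basis is $e_1,\dots,e_N$. We write $t_+=\max\{t,0\}$, $\clip(t)=\max\{-1,\min\{1,t\}\}$ and $\sign(0)=1$. We use Massart's bound: if $G\subseteq[-1,1]^k$ is finite, then $\E_y\max_{g\in G}\sum_jy_jg_j\le\sqrt{2k\ln|G|}$.

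\section{Margin Dimension versus Private Sample Complexity}\label{sec:gap}

This section proves Theorem~\ref{thm:gap}. Put $K=2^{k+4}$ and $\tau=2^{-k^2/2}$. The dimension $N$ will be sufficiently large in terms of $k$.

\paragraph{The norm.}
Choose $M=N/\tau$ independent uniform $k$-subsets of $[N]$, called \emph{edges}. With probability tending to one as $N\to\infty$, the following hold.
\begin{itemize}
\item[(a)] Any two edges share at most two points.
\item[(b)] Every point lies in at most $\sqrt N$ edges.
\item[(c)] For every $G\subseteq[N]$ with $|G|\le4N/K$, at most $6\tau M$ edges have $k/2$ or more points in $G$.
\end{itemize}
For (a), the expected number of violating pairs is $O_k(M^2/N^3)=o(1)$. For (b), each degree is binomial with mean $k/\tau$, so it exceeds $\sqrt N$ with probability at most $(ek/(\tau\sqrt N))^{\sqrt N}$. For (c), fix $G$. A given edge has $k/2$ or more points in $G$ with probability at most $2^k(4/K)^{k/2}=\tau$. By the Chernoff bound, the number of such edges exceeds $6\tau M=6N$ with probability at most $2^{-6N}$. A union bound over the $2^N$ sets $G$ gives (c).

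Fix edges satisfying (a)--(c), and define the unconditional norm
\[
\norm{x}=\max\Big\{\frac{\norm{x}_2}{\sqrt K},\ \max_{\text{edges }E}\ \sum_{i\in E}|x_i|\Big\}.
\]

\paragraph{The margin dimension is small.}
Let $x^1,\dots,x^t\in X$ witness $d(\gamma)=t$. Then $\norm{\sum_jy_jx^j}\ge\gamma t$ for every $y\in\{\pm1\}^t$. We bound the average of this norm over $y$. The Euclidean term contributes at most $\sqrt t$, since $\norm{x^j}_2^2\le K$ for all $j$.

Let $U$ be the set of coordinates $i$ with $|x^j_i|\ge\gamma/(2k)$ for some $j$. Then $|U|\le4tk^2K/\gamma^2$. For any edge $E$, the coordinates in $E\setminus U$ contribute at most $\gamma t/2$ to $\sum_{i\in E}|\sum_jy_jx^j_i|$. The coordinates in $E\cap U$ contribute
\[
\max_{\sigma\in\{\pm1\}^{E\cap U}}\ \sum_jy_j\sum_{i\in E\cap U}\sigma_ix^j_i ,
\]
where each inner sum lies in $[-1,1]$. By (a), a set $E\cap U$ with at least three points is determined by any three of them. So there are at most $(|U|+1)^3$ distinct sets $E\cap U$, and Massart's bound gives
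\[
\gamma t\le\sqrt t+\frac{\gamma t}2+\sqrt{2t\big(k+3\ln(|U|+1)\big)} .
\]
Hence $t=O\big((k+\log(t/\gamma))/\gamma^2\big)$, which implies Item (i).

\paragraph{The private sample complexity is large.}
For an edge $E$, draw $v_1\in E$, points $v_2,\dots,v_K\in[N]$, and signs $\sigma_1,\dots,\sigma_K$, all uniformly and independently. Set
\[
x=\sum_{j=1}^K\sigma_je_{v_j},\qquad y=\sigma_1 .
\]
Let $\cD_E$ be the law of $(x,y)$ conditioned on the event that the $v_j$ are distinct and no edge contains two of them. By (b), this event fails with probability at most $K^2(k\sqrt N+1)/N$, which is below $1/20$ for large $N$. On this event $\norm{x}=1$ and $\ip{\mathbf 1_E}{x}=y$. Since $\mathbf 1_E\in W$, the distribution $\cD_E$ is $1$-separable.

Fix a predictor $h$, and extend it by $+1$ outside $X$. For $v\in[N]$, let
\[
g(v)=\E\Big[\sigma_1\,h\Big(\sigma_1e_v+\sum_{j=2}^K\sigma_je_{v_j}\Big)\Big],
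\]
where there is no conditioning. For fixed $v_1,\dots,v_K$, Bessel's inequality gives
\[
\sum_{l=1}^K\Big(\E_\sigma\Big[\sigma_l\,h\Big(\sum_j\sigma_je_{v_j}\Big)\Big]\Big)^2\le1 .
\]
Average over independent uniform $v_1,\dots,v_K\in[N]$. The $K$ terms have equal means, so Jensen's inequality yields $\frac1N\sum_vg(v)^2\le1/K$. Therefore $G=\{v:g(v)\ge1/2\}$ has at most $4N/K$ points.

Suppose that $\err_{\cD_E}(h)\le1/20$. Without the conditioning the error is at most $1/10$, so the average of $g$ over $E$ is at least $4/5$. As $g\le1$, at least half of $E$ lies in $G$. By (c), this happens for at most $6\tau M$ edges. Lemma~\ref{lem:packing} now gives $n\ge\frac1\epsilon\ln\frac1{12\tau}=\Omega(k^2/\epsilon)$, which is Item (ii). \qed

\section{Bounded Margin Dimension Implies Private Learnability}\label{sec:upper}

This section proves Theorems~\ref{thm:main} and~\ref{thm:lp}. Fix an unconditional norm and a number $\eta\in(0,1]$. We begin with the two parameters that control the two steps of the proof.

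\begin{definition}[Chain Number]
Let $w\in W$ and $x^1,\dots,x^k\in X$. Write
\[
u^j_i=|w_ix^j_i|,\qquad a^j_i=\Big(\sum_{l\le j}(u^l_i)^2\Big)^{1/2},\qquad a^0=0 .
\]
The sequence $x^1,\dots,x^k$ is an \emph{$\eta$-chain for $w$} if, for every $j\in[k]$,
\begin{itemize}
\item[(C1)] $u^j_i=0$ whenever $a^{j-1}_i\ge\eta$, and
\item[(C2)] $\norm{a^j}_1=j\eta$.
\end{itemize}
The \emph{chain number} $\kappa(\eta)$ is the greatest length of an $\eta$-chain, over all $w\in W$.
\end{definition}

If $\ip{w}{x}=1$ with $w\in W$ and $x\in X$, then the single vector $\eta x$ is a chain. So $\kappa(\eta)\ge1$.

\begin{definition}[Splitting Number]
The \emph{splitting number} $s(\eta)$ is the largest $t$ for which there are $x\in X$ and disjoint sets $I_1,\dots,I_t\subseteq[N]$ with $\norm{x_{I_j}}\ge\eta$ for all $j$.
\end{definition}

\begin{definition}[Sketch]
A \emph{$\gamma$-sketch of length $R$} consists of a random seed and two maps that depend on it: an encoder $\mathsf{Enc}:W\to\{0,1\}^R$ and an estimator $\mathsf{Est}:\{0,1\}^R\times X\to\R$. For all $w\in W$ and $x\in X$, we require
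\[
\Pr\big[\,|\mathsf{Est}(\mathsf{Enc}(w),x)-\ip{w}{x}|<\gamma\,\big]\ge3/4 .
\]
\end{definition}

The theorems follow from three lemmas.

\begin{lemma}[Chains are Short]\label{lem:chain}
We have $\kappa(\eta)\le d(c_0\eta)/c_0$. For the $\ell_p$ norm, $\kappa(\eta)\le\eta^{-\max\{2,q\}}$.
\end{lemma}

\begin{lemma}[Instances Split into Few Pieces]\label{lem:split}
We have $s(\eta)<2^{d(\eta)+1}$. For the $\ell_p$ norm, $s(\eta)\le\eta^{-p}$.
\end{lemma}

\begin{lemma}[Short Sketches]\label{lem:sketch}
Let $\eta=\gamma/200$, $\kappa=\kappa(\eta)$ and $s=s(\eta/2)$. There is a $\gamma$-sketch of length $O(\kappa\log(s\kappa/\eta))$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lp}]
Take a $\gamma$-sketch of length $R$. Let $m$ be the least odd integer with $m\ge8\ln(8/(\alpha\beta))$. The learner draws $m$ independent seeds, independently of the data, and obtains estimators $\mathsf{Est}_1,\dots,\mathsf{Est}_m$. Let $\cH$ consist of the predictors
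\[
x\mapsto\operatorname{majority}_{j\in[m]}\ \sign\big(\mathsf{Est}_j(M_j,x)\big),\qquad M_1,\dots,M_m\in\{0,1\}^R .
\]
The learner runs Lemma~\ref{lem:generic} on $\cH$ with confidence parameter $\beta/2$. It is $\epsilon$-DP for every choice of the seeds. Since $|\cH|\le2^{Rm}$, it uses $O\big(\frac{R}{\alpha\epsilon}\log\frac1{\alpha\beta}\big)$ examples.

Let $w$ separate $\cD$ with margin $\gamma$, and let $h_w\in\cH$ be given by $M_j=\mathsf{Enc}_j(w)$. On a fixed example with $y\ip{w}{x}\ge\gamma$, the $m$ votes are independent, and each is correct with probability at least $3/4$. By Hoeffding's inequality, $\E[\err_\cD(h_w)]\le e^{-m/8}\le\alpha\beta/8$. By Markov's inequality, $\err_\cD(h_w)\le\alpha/4$ with probability at least $1-\beta/2$. So the learner is $(\alpha,\beta)$-accurate.

Put $c=c_0/200$ and $d=d(c\gamma)$. The function $d(\cdot)$ is nonincreasing, so Lemmas~\ref{lem:chain}--\ref{lem:sketch} give
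\begin{equation}\label{eq:R}
R=O\big(d^2+d\log(1/\gamma)\big).
\end{equation}
This proves Theorem~\ref{thm:main}. For $\ell_p$, the same lemmas give
\[
R=O\big(\max\{p,q\}\cdot(200/\gamma)^{\max\{2,q\}}\log(2/\gamma)\big),
\]
which proves the upper bound in Theorem~\ref{thm:lp}. The lower bound is standard, and we recall it in Appendix~\ref{sec:add-lp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Let $x^1,\dots,x^k$ be an $\eta$-chain for $w$, and put $a=a^k$. Sums over $i$ below range over the coordinates with $a_i>0$. All the vectors $u^j$ vanish on the other coordinates.

\paragraph{Properties of a chain.}
By (C2), a coordinate of $a^j$ grows by at most $\eta$ in one step. By (C1), it grows only when it is below $\eta$. Hence $a_i\le2\eta$ for all $i$. Next,
\[
(u^j_i)^2=(a^j_i-a^{j-1}_i)(a^j_i+a^{j-1}_i)\le2a_i\,(a^j_i-a^{j-1}_i).
\]
Combining these facts with (C2) gives
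\begin{equation}\label{eq:chain}
\sum_i\frac{(u^j_i)^2}{a_i}\le2\eta\quad\text{and}\quad\sum_i(u^j_i)^2\le4\eta^2\quad\text{for each }j,
\qquad\sum_j\sum_i\frac{(u^j_i)^2}{a_i}=k\eta .
\end{equation}

\paragraph{Randomizing the signs.}
Let $y_j$ and $\zeta_{ij}$, for $i\in[N]$ and $j\in[k]$, be independent uniform signs. Then the products $\xi_{ij}=y_j\zeta_{ij}$ are also independent uniform signs. Put $t_{ij}=u^j_i/a_i$, so that $\sum_jt_{ij}^2=1$. Define
\[
z^j_i=\zeta_{ij}|x^j_i|,\qquad\sigma_i=\sin\Big(\sum_j\xi_{ij}t_{ij}\Big),\qquad v_i=\sigma_i|w_i|,
\]
with $\sigma_i=0$ when $a_i=0$. By unconditionality, $z^j\in X$ and $v\in W$. Consider
\[
T_j=y_j\ip{v}{z^j}=\sum_iu^j_i\,\xi_{ij}\sigma_i .
\]
The addition formula for the sine gives $\E[\xi_{ij}\sigma_i]=\sin(t_{ij})\prod_{l\ne j}\cos(t_{il})$. On $[0,1]$ we have $\frac56t\le\sin t\le t$ and $e^{-t^2}\le\cos t\le1$. Since $\frac5{6e}>0.3$, it follows that
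\[
0.3\,t_{ij}\le\E[\xi_{ij}\sigma_i]\le t_{ij}.
\]
By \eqref{eq:chain}, we get $0\le\E T_j\le2\eta$ and $\sum_j\E T_j\ge0.3k\eta$. The summands of $T_j$ are independent across $i$, and the $i$-th is bounded by $u^j_i$ in absolute value. So $\operatorname{Var}(T_j)\le4\eta^2$, and $\E T_j^2\le8\eta^2$.

The inequality $\clip(t)\ge t-t^2/4$ holds for all real $t$. Therefore
\[
\E\sum_j\clip\Big(\frac{T_j}{20\eta}\Big)\ge\frac{0.3k}{20}-\frac{8k}{1600}=\frac k{100}.
\]

\paragraph{Extracting a shattered set.}
The function $\clip$ is odd, and the vectors $z^j$ depend only on $\zeta$. So we can fix $\zeta$ such that
\[
\E_y\ \sup_{v\in W}\ \sum_jy_j\clip\Big(\frac{\ip{v}{z^j}}{20\eta}\Big)\ge\frac k{100}.
\]
Apply Lemma~\ref{lem:mv} to the set of clipped vectors. We obtain a set $J$ with $|J|\ge c_0k$, and a vector $v^y\in W$ for each $y\in\{\pm1\}^J$. Since $\clip$ is nondecreasing and $1$-Lipschitz, these vectors satisfy $y_j\ip{v^y-v^{-y}}{z^j}\ge20c_0\eta$ for all $j\in J$. As $(v^y-v^{-y})/2\in W$, we conclude that $d(c_0\eta)\ge|J|\ge c_0k$.

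\paragraph{The $\ell_p$ norm.}
Let $f_i=(\sum_j(x^j_i)^2)^{1/2}$. By (C2), $k\eta=\sum_i|w_i|f_i\le\norm{f}_p$. If $p\ge2$, the triangle inequality in $\ell_{p/2}$ gives $\norm{f}_p\le\sqrt k$, so $k\le\eta^{-2}$. If $p\le2$, then $f_i^p\le\sum_j|x^j_i|^p$, so $\norm{f}_p\le k^{1/p}$ and $k\le\eta^{-q}$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Let $t=\lfloor\log_2s(\eta)\rfloor$. Take $x\in X$ and disjoint sets $I_y$, indexed by $y\in\{\pm1\}^t$, with $\norm{x_{I_y}}\ge\eta$. For each $y$ there is $w^y\in W$ with $\ip{w^y}{x_{I_y}}\ge\eta$. By unconditionality we may take $w^y$ to be supported on $I_y$. The vectors $x^j=\sum_yy_jx_{I_y}$ lie in $X$, and $y_j\ip{w^y}{x^j}\ge\eta$ for all $y$ and $j$. Thus $d(\eta)\ge t$. For $\ell_p$, disjoint sets satisfy $\sum_j\norm{x_{I_j}}_p^p\le1$, which gives $s(\eta)\le\eta^{-p}$. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}\label{sec:tokens}

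The three propositions below hold for every $\eta\in(0,1]$, with $\kappa=\kappa(\eta)$ and $s=s(\eta/2)$. Given $w\in W$ and $x\in X$, we write $u_i=|w_ix_i|$. Recall that $\sum_iu_i\le1$.

\begin{proposition}[Sampling Probabilities]\label{prop:pi}
For every $w\in W$ there is $\pi\in[0,1]^N$ with $\sum_i\pi_i\le\kappa$ and the following property. For every $x\in X$ there is a set $F\subseteq[N]$ such that
\[
\sum_{i\in F}u_i\le3\eta,\qquad u_i\le\pi_i\ \text{ for all }i\notin F,\qquad\sum_{i\notin F,\ \pi_i>0}u_i^2\Big(\frac1{\pi_i}-1\Big)\le3\eta^2 .
\]
\end{proposition}

\begin{proof}
Take a longest $\eta$-chain for $w$, possibly empty. Let $k$ be its length and put $a=a^k$. Define $\pi_i=\min\{1,a_i/\eta\}$. Then $\sum_i\pi_i\le k\le\kappa$.

Fix $x\in X$, and let $\Lambda=\{i:a_i<\eta\}$. The function
\[
\psi(t)=\sum_{i\in\Lambda}\Big(\sqrt{a_i^2+t^2u_i^2}-a_i\Big)
\]
is continuous, and $\psi(0)=0$. If $\psi(t)=\eta$ for some $t\in[0,1]$, then appending $tx_\Lambda$ would give a longer chain. Hence $\psi(1)<\eta$. When $u_i>0$,
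\[
\sqrt{a_i^2+u_i^2}-a_i=\frac{u_i^2}{\sqrt{a_i^2+u_i^2}+a_i}\ge\frac{u_i^2}{3\max\{a_i,u_i\}} .
\]
Set $F=\{i\in\Lambda:u_i>a_i\}$. We obtain
\[
\sum_{i\in F}u_i+\sum_{i\in\Lambda\setminus F,\ a_i>0}\frac{u_i^2}{a_i}\le3\eta .
\]
On $\Lambda\setminus F$ we have $\pi_i=a_i/\eta\ge u_i$, and outside $\Lambda$ we have $\pi_i=1\ge u_i$. The three claims follow.
\end{proof}

\begin{proposition}[Envelope]\label{prop:b}
For every $x\in X$ there is $b\in[0,\infty)^N$ with $\norm{b}_1\le2s$ such that, for every $w\in W$,
\[
\sum_{i:\,u_i>2b_i}u_i\le2\eta .
\]
\end{proposition}

\begin{proof}
Start with $b=0$. While some $w\in W$ satisfies $\sum_i(u_i-b_i)_+>\eta$, replace each $b_i$ by $\max\{b_i,u_i\}$.\footnote{Taking the first such $w$ in a fixed countable dense subset of $W$ makes $b$ a measurable function of $x$.} Suppose that $k\ge1$ rounds have been made, using $w^1,\dots,w^k$. Then $\norm{b}_1\ge k\eta$. Partition $[N]$ into sets $I_1,\dots,I_k$ such that $b_i=|w^j_ix_i|$ on $I_j$. We have $\sum_{i\in I_j}b_i\le\norm{x_{I_j}}\le1$, and at most $s$ of these norms reach $\eta/2$. Therefore
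\[
\norm{b}_1\le s+\frac{k\eta}2\le s+\frac{\norm{b}_1}2 .
\]
So $\norm{b}_1\le2s$ throughout, and the process stops. At that point $\sum_i(u_i-b_i)_+\le\eta$ for every $w$. The claim follows, since $u_i>2b_i$ implies $u_i\le2(u_i-b_i)$.
\end{proof}

\paragraph{Tokens.}
A \emph{token} is a pair $(i,v)$, where $i\in[N]$ and $v\in\{\pm(1+\eta)^j:j\in\mathbb Z\}$. A finite set $T$ of tokens defines the linear function
\[
\ip{T}{x}=\sum_{(i,v)\in T}vx_i .
\]
Let $r_1,\dots,r_N$ be independent and uniform on $(0,1]$. We assign a set of tokens to each $w$ and to each $x$.
\begin{itemize}
\item Given $w$, take $\pi$ from Proposition~\ref{prop:pi}. When $\pi_iw_i\ne0$, let $v_i$ be $w_i/\pi_i$ rounded toward zero to the nearest token value. Define
\[
A(w)=\{(i,v_i):\pi_iw_i\ne0,\ r_i\le\pi_i\}.
\]
\item Given $x$, take $b$ from Proposition~\ref{prop:b}. Define
\[
B(x)=\{(i,v):\eta/\kappa\le|vx_i|\le1,\ r_i|vx_i|\le2b_i\}.
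\]
\end{itemize}
Both sets are finite. The set $A(w)$ does not depend on $x$, and $B(x)$ does not depend on $w$. Let
\[
\Delta(w,x)=\max\big\{|\ip{T}{x}-\ip{w}{x}|\ :\ A(w)\cap B(x)\subseteq T\subseteq A(w)\big\}.
\]

\begin{proposition}[Tokens]\label{prop:tokens}
For all $w\in W$ and $x\in X$,
\[
\E|A(w)|\le\kappa,\qquad\E|B(x)|\le16s\kappa/\eta^2,\qquad\E\,\Delta(w,x)\le12\eta .
\]
\end{proposition}

\begin{proof}
Write $A=A(w)$ and $B=B(x)$. The first bound follows from $\sum_i\pi_i\le\kappa$.

For the second, a token with $|vx_i|\ge\eta/\kappa$ lies in $B$ with probability at most $2b_i/|vx_i|$. Summing over both signs and over the geometric sequence of values gives
\[
\E|B|\le\sum_i2\cdot\frac{2b_i\kappa}\eta\sum_{j\ge0}(1+\eta)^{-j}\le\frac{8\kappa}{\eta^2}\norm{b}_1\le\frac{16s\kappa}{\eta^2}.
\]

For the third, take $F$ from Proposition~\ref{prop:pi}. Let $A_F$ consist of the tokens of $A$ whose coordinate lies in $F$, and let $A_0=A\setminus A_F$. Every $T$ with $A\cap B\subseteq T\subseteq A$ arises from $A_0$ by adding tokens of $A_F$ and deleting tokens of $A_0\setminus B$. Hence
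\begin{equation}\label{eq:three}
\Delta(w,x)\le|\ip{A_0}{x}-\ip{w}{x}|+\sum_{(i,v)\in A_F}|vx_i|+\sum_{(i,v)\in A_0\setminus B}|vx_i| .
\end{equation}
We bound the expectation of each term. The rounding guarantees $\pi_i|v_ix_i|\le u_i$ and $|\pi_iv_ix_i-w_ix_i|\le\eta u_i$.

\emph{First term.} Every $i\notin F$ with $u_i>0$ has $\pi_iw_i\ne0$. So the mean of $\ip{A_0}{x}$ is within $\eta+\sum_{i\in F}u_i\le4\eta$ of $\ip{w}{x}$. Its variance is
\[
\sum_{i\notin F,\ \pi_iw_i\ne0}\pi_i(1-\pi_i)(v_ix_i)^2\le\sum_{i\notin F,\ \pi_i>0}u_i^2\Big(\frac1{\pi_i}-1\Big)\le3\eta^2 .
\]
The first term therefore has expectation at most $6\eta$.

\emph{Second term.} Its expectation is at most $\sum_{i\in F}u_i\le3\eta$.

\emph{Third term.} A token $(i,v_i)\in A_0$ satisfies $|v_ix_i|\le u_i/\pi_i\le1$ and $r_i|v_ix_i|\le\pi_i|v_ix_i|\le u_i$. So it can be missing from $B$ only if $|v_ix_i|<\eta/\kappa$ or $u_i>2b_i$. Tokens of the first kind contribute at most $(\eta/\kappa)\,\E|A|\le\eta$ in expectation. Tokens of the second kind contribute at most $2\eta$, by Proposition~\ref{prop:b}.

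Substituting these bounds in \eqref{eq:three} gives $\E\,\Delta(w,x)\le12\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Put $k=20\kappa$ and $L=\lceil320s\kappa/\eta^2\rceil$. The seed consists of $r_1,\dots,r_N$ and an independent map $\phi$ that sends the tokens to independent uniform elements of $[20kL]$. The message $\mathsf{Enc}(w)$ is the set $\phi(A(w))$ if $|A(w)|\le k$, and the empty set otherwise. There are at most $\sum_{j\le k}\binom{20kL}{j}\le(20eL)^k$ messages, so the length is $O(\kappa\log(s\kappa/\eta))$. For a message $M$, define
\[
\mathsf{Est}(M,x)=\ip{B(x)\cap\phi^{-1}(M)}{x}.
\]

Fix $w$ and $x$. By Proposition~\ref{prop:tokens} and Markov's inequality, the events $|A(w)|>k$, $|B(x)|>L$ and $\Delta(w,x)\ge\gamma$ have probabilities at most $0.05$, $0.05$ and $0.06$. Condition on values of $r_1,\dots,r_N$ for which none of them occurs. The probability that a token of $A(w)$ has the same hash as a token of $B(x)\setminus A(w)$ is at most $kL/(20kL)=0.05$. If there is no such collision, the estimate equals $\ip{A(w)\cap B(x)}{x}$, which differs from $\ip{w}{x}$ by less than $\gamma$. The total failure probability is at most $0.21<1/4$.
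\end{proof}

\section{Learning by Halfspaces: Pure versus Approximate Privacy}\label{sec:half}

This section proves Theorem~\ref{thm:half}. Under approximate DP the learner can release tokens themselves, provided that many examples list them. Under pure DP this is impossible, and we show that no other way of producing a halfspace works either.

\subsection{Proof of Theorem~\ref{thm:half}(i)}

Use the tokens of Section~\ref{sec:tokens} with $\eta=\alpha\beta\gamma/1536$. Put
\[
k=\Big\lceil\frac{4\kappa}\beta\Big\rceil,\qquad L=\Big\lceil\frac{2048\,s\kappa}{\alpha\beta\eta^2}\Big\rceil,\qquad P=\frac{k\ln(3L/\delta)}{\alpha\beta\epsilon},\qquad m=\lceil CP^2\rceil,
\]
where $C$ is a sufficiently large universal constant. Let $c'=c_0/1536$. By Lemmas~\ref{lem:chain} and~\ref{lem:split}, $k=O(d/\beta)$, and $m$ is polynomial in the stated parameters. Let $\bar B(x)=B(x)$ if $|B(x)|\le L$, and $\bar B(x)=\emptyset$ otherwise. For a set $T$ of tokens, let $h_T(x)=\sign\ip{T}{x}$. This is a halfspace with at most $|T|$ nonzero weights.

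\paragraph{The learner.}
Draw $r_1,\dots,r_N$, and split the sample into $m$ batches of $2m$ examples each. The \emph{candidates} of a batch are the sets of at most $k$ tokens from $\bigcup_x\bar B(x)$, where $x$ ranges over the first half of the batch. There are at most $Q=(mL+1)^k$ of them. The batch \emph{nominates} each candidate $T$ for which $h_T$ errs on at most an $\alpha/2$ fraction of its second half. Apply Lemma~\ref{lem:sparse} to the $m$ sets of nominees, with confidence parameter $\beta/4$. Output $h_T$ for the selected $T$.

\paragraph{Privacy.}
For fixed $r_1,\dots,r_N$, each example affects the nominees of one batch only. So the learner is $(\epsilon,\delta)$-DP.

\paragraph{Utility.}
Let $w$ separate $\cD$ with margin $\gamma$. Call $x$ \emph{bad} if $\Delta(w,x)\ge\gamma$ or $|B(x)|>L$. By Proposition~\ref{prop:tokens}, a fixed $x$ is bad with probability at most $\alpha\beta/64$. By Markov's inequality, with probability at least $1-\beta/2$ over $r_1,\dots,r_N$, the bad instances have mass at most $\alpha/16$ and $|A(w)|\le k$. Fix such an outcome.

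Let $T^\star$ consist of the tokens of $A(w)$ that lie in $\bar B(x)$ with probability at least $\alpha/(16k)$ under $\cD$. The probability that $\bar B(x)$ meets $A(w)\setminus T^\star$ is at most $\alpha/16$. If this does not happen and $x$ is not bad, then $A(w)\cap B(x)\subseteq T^\star\subseteq A(w)$, so $h_{T^\star}$ classifies $x$ correctly. Hence $\err_\cD(h_{T^\star})\le\alpha/8$.

In a given batch, $T^\star$ fails to be a candidate with probability at most $ke^{-\alpha m/(16k)}$. The second half of the batch is independent of the candidates. By the Chernoff bound, except with probability $(Q+1)e^{-\alpha m/8}$, the set $T^\star$ passes the test and every candidate of error greater than $\alpha$ fails it. Now
\[
\frac k\alpha\ln\frac{km}\beta,\qquad\frac1\alpha\ln\frac{Qm}\beta,\qquad\frac1\epsilon\ln\frac{Qm}{\epsilon\delta\beta}
\]
are all $O(P\log(CP))$, whereas $m\ge CP^2$. So for large $C$ two things hold. First, with probability at least $1-\beta/4$, every batch nominates $T^\star$ and no batch nominates a set of error greater than $\alpha$. Second, the additive error in Lemma~\ref{lem:sparse} is less than $m$. Except with a further probability of $\beta/4$, the selected set is therefore nominated by some batch, and so has error at most $\alpha$. \qed

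\subsection{Proof of Theorem~\ref{thm:half}(ii)}

We hide one informative coordinate in flat noise, as in lower bounds for linear sketches of $\ell_p$ \cite{ANPW13}. For $i\in[N]$, let $\cD_i$ be the law of $(x,y)$, where $y\in\{\pm1\}$ and $z\in\{\pm1\}^N$ are independent and uniform, and
\[
x=\tfrac12\big(ye_i+N^{-1/p}z\big).
\]
Then $\norm{x}_p\le1$. Since $N^{-1/p}\le1/2$, we have $y\ip{e_i}{x}\ge1/4$. So $\cD_i$ is $\frac14$-separable.

Suppose that $h(x)=\sign(\ip{u}{x}+b)$ has error at most $1/20$ on $\cD_i$. Then $u\ne0$. Put $Z=N^{-1/p}\ip{u}{z}$. With probability at least $9/10$ over $z$, the predictor is correct for both values of $y$, which implies $|Z+2b|\le u_i$. The same holds with $-z$ in place of $z$. Thus $|Z|\le u_i$ with probability at least $4/5$.

On the other hand, $\E Z^4\le3(\E Z^2)^2$, so the Paley--Zygmund inequality gives
\[
\Pr\big[Z^2\ge\tfrac1{16}\E Z^2\big]\ge\tfrac13\big(\tfrac{15}{16}\big)^2>\tfrac15 .
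\]
The two events intersect, and so $u_i^2\ge\frac1{16}N^{-2/p}\norm{u}_2^2$. For a fixed $u\ne0$ this holds for at most $16N^{2/p}$ indices $i$. Lemma~\ref{lem:packing} with $\rho=16N^{2/p-1}$ completes the proof. \qed

\appendix

\section{Additional Proofs}\label{sec:add}

\subsection{Proof of Lemma~\ref{lem:mv}}\label{sec:add-mv}

A set $J\subseteq[k]$ is \emph{$t$-shattered} by $G\subseteq[-1,1]^k$ if there are levels $(\theta_j)_{j\in J}$ with the following property. For each $y\in\{\pm1\}^J$, some $g^y\in G$ has $g^y_j\ge\theta_j+t$ when $y_j=1$, and $g^y_j\le\theta_j$ when $y_j=-1$. In that case $y_j(g^y_j-g^{-y}_j)\ge t$ for all $j\in J$. Let $\operatorname{vc}(G,t)$ be the largest size of a $t$-shattered set.

Theorem 1 of \cite{MV03} states that there are universal constants $C_1,c_1>0$ such that, for $0<t<1$, every $t$-separated subset of $G$ in the metric $k^{-1/2}\norm{\cdot}_2$ has size at most $(2/t)^{C_1\operatorname{vc}(G,c_1t)}$.

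Let $G'$ be a maximal $\frac1{200}$-separated subset of $G$. Every element of $G$ is within $\ell_1$ distance $k/200$ of $G'$. By the hypothesis and Massart's bound,
\[
\frac k{100}\le\frac k{200}+\sqrt{2k\ln|G'|}.
\]
Hence $\ln|G'|\ge k/80000$, and $\operatorname{vc}(G,c_1/200)\ge k/(80000\,C_1\ln400)$. The lemma follows for a sufficiently small $c_0$. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:lp}}\label{sec:add-lp}

Every learner needs $\Omega(d(\gamma))$ examples \cite{AHHM21}, so it suffices to bound $d(\gamma)$ from below.

For $p\le2$, let $t=\lfloor\gamma^{-q}\rfloor$. The points $e_1,\dots,e_t$ are shattered with margin $\gamma$ by the vectors $\gamma\sum_jy_je_j\in W$.

For $p\ge2$, let $t$ be the largest power of two with $t\le\gamma^{-2}$, and let $H_1,\dots,H_t$ be the rows of a $t\times t$ Hadamard matrix. Put $x^j=t^{-1/p}H_j\in X$ and $w=\gamma t^{1/p-1}\sum_jy_jH_j$. Then $\ip{w}{x^j}=\gamma y_j$, and $\norm{w}_q\le t^{1/q-1/2}\norm{w}_2=\gamma\sqrt t\le1$. \qed

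\subsection{Proof of Corollary~\ref{cor:equiv}}

Each of (i)--(v) implies that $d(\gamma)$ is bounded over the family for every $\gamma$, since the VC dimension bounds both the sample complexity and the mistake bound from below. Conversely, suppose that $d(\gamma)$ is so bounded. Theorem~\ref{thm:main} gives (i), (iii) and (iv), and Theorem~\ref{thm:half} gives (v).

For (ii) we use the augmented-index argument of \cite{FX15}. The optimal mistake bound equals the Littlestone dimension of the margin class \cite{AHHM21}. Consider a mistake tree of depth $t$ in which each branch $y\in\{\pm1\}^t$ is realized with margin $\gamma$ by some $w^y\in W$. Choose $y$ uniformly, and encode $w^y$ by a $\gamma$-sketch of length $R$. The labels $y_1,\dots,y_{j-1}$ determine the $j$-th instance on the branch. Together with the seed and the message, they therefore predict $y_j$ with probability at least $3/4$. By Fano's inequality and the chain rule, $R\ge(1-h_2(1/4))\,t$, where $h_2$ is the binary entropy function. By \eqref{eq:R}, the mistake bound is $O(d^2+d\log(1/\gamma))$, where $d=d(c\gamma)$. \qed

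\end{document}
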